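\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\bt}{{\boldsymbol{\theta}}}
\newcommand{\bl}{{\boldsymbol{\lambda}}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\PP}{\mathbb{P}_{\bt}}
\newcommand{\EE}{\mathbb{E}_{\bt}}
\newcommand{\SR}{\mathbb{S}_R}
\newcommand{\DR}{\mathbb{D}_R}
\newcommand{\V}{\mathbb{V}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\Ts}{T_R^\star(\bt)}
\newcommand{\unif}{\pi^{\mathrm{unif}}}

\title{Optimal Best Arm Identification in Restless Bandits:\\ A Short Proof via Quotas}
\author{Claude}
\date{Autonomous unpublished manuscript}

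\begin{document}
\maketitle

\begin{abstract}
Karthik, Tan, Mukherjee and Tajer characterized the number of samples needed to identify the best arm of a restless Markov bandit with unknown transition matrices and bounded arm delays, to first order as the error probability vanishes. We give a short, self-contained proof of their theorem. The difficult half is achievability, in which a Markov decision process must be made to visit its state-action pairs in prescribed proportions. We give each pair a quota, spend the quota of the current state while it lasts, and otherwise act at random. One hitting-time inequality shows that few steps are taken at random. The proof needs no mixing estimates, no ergodic theory of time-inhomogeneous chains, and no continuity or uniqueness of the optimal proportions. The resulting policy attains the lower bound exactly, whereas the original guarantee takes a further limit in a tuning parameter.
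\end{abstract}

\section{\sc Introduction}

In best arm identification (BAI) with fixed confidence, a learner samples the arms of a bandit until it can name the one with the largest mean, and may err with probability at most $\delta$. For independent observations, the least expected number of samples grows like a constant times $\log(1/\delta)$. The constant comes from a max-min problem over sampling proportions \cite{chernoff,gk}. Karthik, Tan, Mukherjee and Tajer \cite{ktmt} gave the corresponding result for restless Markov arms. This paper gives a simpler proof of that result.

\subsection{\sc Problem Description}

Each of $K$ arms is an ergodic Markov chain on a finite set, with an unknown transition probability matrix (TPM). Every chain moves at every step, but only the selected one is observed. No arm may wait more than $R$ steps between selections. The ages and values of the latest observations form the state of a finite Markov decision process (MDP) whose actions are the arms. The main theorem of \cite{ktmt} (Propositions~4.1 and 6.4--6.6 there) says that the optimal expected stopping time on an instance $\bt$ is
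\[
(1+o(1))\,\frac{\log(1/\delta)}{\Ts}\qquad\text{as }\delta\downarrow0,
\]
and that this rate can be achieved without knowing $\bt$. Here $\Ts$ is a max-min of weighted divergences, the maximum being over the stationary state-action distributions of the MDP.

\subsection{\sc Key Analytical Challenges}

\textbf{Steering the state.} The learner chooses actions, not states. The usual way to realize a state-action distribution $\nu$ is to choose $a$ in state $s$ with probability proportional to $\nu(s,a)$. The resulting chain may be reducible, and then its visit frequencies need not approach $\nu$. In \cite{ktmt}, two mixtures with the uniform policy restore ergodicity. The analysis then uses a forced-exploration bound, geometric mixing, perturbation of stationary distributions, and the Poisson equation for a time-varying kernel.

\medskip\noindent
\textbf{A target that need not converge.} The target $\nu$ is estimated, its constraints depend on the unknown instance, and the optimum may not be unique. In \cite{ktmt}, the set of optimizers is studied through a version of Berge's theorem for non-compact sets.

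\subsection{\sc Our Contributions}

We prove the theorem (Theorem~\ref{thm:main}) for all $R\ge K\ge2$. This includes the lower bound, correctness and finite expected stopping time for every $\delta$, and the upper bound both almost surely and in expectation.

\begin{enumerate}[leftmargin=*]
\item \textbf{Quotas in place of mixing.} A simple rule realizes every nearly stationary $\nu$, whatever its support, without using the transition probabilities (Lemma~\ref{lem:quota}). This is the main new step.

\item \textbf{Adding up evidence.} We never show that the visit proportions converge. The test statistic dominates a superadditive function of the transition counts (Lemma~\ref{lem:stat}). It therefore suffices that each epoch supplies enough evidence in expectation (Lemma~\ref{lem:epoch}), and different epochs may aim at unrelated optimizers.

\item \textbf{A slightly stronger statement.} The policy has no mixture parameter and meets the lower bound exactly. The only property of the exponential family that we use is that its members are ergodic and have the same zero entries.
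\end{enumerate}

Our policy uses the test statistic of \cite{ktmt}, maximized over the candidate arm, but it does not select arms as their policy \textsc{Rstl-Dtrack} does. Some change is necessary. \textsc{Rstl-Dtrack} allows an arbitrary optimizer at each step, and Appendix~\ref{app:compare} gives a permitted choice for which it is not asymptotically optimal.

\subsection{\sc Overview of Prior Studies}

\textbf{Prior works on BAI.} Sampling by an estimated optimal allocation and stopping by a likelihood ratio go back to Chernoff \cite{chernoff} and, for BAI, to Garivier and Kaufmann \cite{gk}. Degenne and Koolen \cite{dk} treat non-unique optimal allocations by averaging and convexity, and warn against tracking them directly. Our use of superadditivity is a form of their averaging idea. Estimating in one batch and allocating in the next is familiar from batched BAI \cite{jin,td}. Our error bound is the method of types \cite{csiszar}.

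\medskip\noindent
\textbf{Prior works on Markov bandits.} Moulos \cite{moulos} studies BAI for rested arms from an exponential family of TPMs. Karthik, Reddy and Tan \cite{krt} study restless arms whose TPMs are known up to a permutation. The MDP of delays and last observed states appears in \cite{ortner}. Sethi et al.\ \cite{sethi} obtain optimal sequential tests for a single uncontrolled chain without a parametric model.

\medskip\noindent
\textbf{Related works on MDPs.} The achievability proof in \cite{ktmt} builds on Al Marjani, Garivier and Proutiere \cite{agp}. Our lower bound follows the argument of \cite{agp,ktmt}, with the change of measure of \cite{kcg}; we claim no novelty there. That stationary state-action distributions of a known MDP can be realized by non-stationary policies is classical \cite{kv,mt}.

The closest relative of the quota rule that we know is the algorithm of Tarbouriech et al.\ \cite{tarbouriech}, which plans shortest paths to states with unmet sample requirements. It accepts arbitrary requirements and loses a factor of the diameter. Wang \cite{wang} also collects requested sample counts along one trajectory, after a pilot stage. Lemma~\ref{lem:quota} shows that for nearly stationary requirements, random moves suffice and no factor is lost. Summing a potential along a walk driven by stacks of instructions is a technique of Holroyd and Propp \cite{hp}.

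\subsection{\sc Paper Organisation}

Sections~\ref{sec:prelim} and~\ref{sec:mdp} set up the model and the MDP. Section~\ref{sec:lower} states the lower bound, Section~\ref{sec:policy} defines the policy, and Section~\ref{sec:results} gives its guarantees. Section~\ref{sec:conclusion} concludes. The complete proofs are in Appendices~\ref{app:irred}--\ref{app:upper}. Appendix~\ref{app:compare} compares our conventions and policy with those of \cite{ktmt}, and is not used in the proofs.

\section{\sc Preliminaries}\label{sec:prelim}

Throughout, $\|\cdot\|$ is the sum of the absolute values of the entries, $\KL$ is the Kullback--Leibler divergence, and $0\log0=0$.

\subsection{\sc Restless Bandit Model}

Fix a finite set $\mathcal S$, a function $f:\mathcal S\to\mathbb R$, an ergodic (irreducible and aperiodic) TPM $P$ on $\mathcal S$, and a set $\Theta\subseteq\mathbb R$. The exponential family of \cite{moulos,ktmt} consists of the TPMs
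\[
P_\theta(j|i)=\frac{v_\theta(j)}{\rho(\theta)\,v_\theta(i)}\,P(j|i)\,e^{\theta f(j)},\qquad\theta\in\Theta,
\]
where $\rho(\theta)$ and $v_\theta>0$ are the Perron eigenvalue and right eigenvector of the matrix $[P(j|i)e^{\theta f(j)}]$. Each $P_\theta$ has the same zero entries as $P$. It is therefore ergodic, and we write $\mu_\theta$ for its stationary distribution.

Under $\bt\in\Theta^K$, the $K\ge2$ arms are independent Markov chains with TPMs $P_{\theta_1},\dots,P_{\theta_K}$. Their initial laws are arbitrary, with supports that do not depend on $\bt$. This covers both a fixed initial law and a stationary start.

\subsection{\sc Best Arm Identification Policies}

The mean of arm $a$ is $\sum_if(i)\mu_{\theta_a}(i)$. As in \cite{ktmt}, instances are assumed to have a unique best arm. Let $\Lambda$ be the set of $\bt\in\Theta^K$ for which one arm $a^\star(\bt)$ has strictly the largest mean, and put
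\[
\Alt(\bt)=\{\bl\in\Lambda:\ a^\star(\bl)\ne a^\star(\bt)\}.
\]
Since $\Lambda$ is closed under permuting coordinates, every arm is best in some instance.

A policy selects one arm per step and observes its state. At some time $\tau$ it stops and recommends an arm $\widehat a$. Its decisions may depend on the past and on independent randomness. Following \cite{ktmt}, every policy begins by selecting arms $1,\dots,K$ in order. We start the clock after these $K$ selections, which does not affect any limit below.

\section{\sc The Markov Decision Process of Delays and Last Observed States}\label{sec:mdp}

\subsection{\sc States and Transitions}

The state at time $n\ge0$ is $S_n=(\bd,\bi)$, where arm $a$ was last selected $d_a$ steps ago and was then seen in state $i_a$. Initially $\bd=(K,\dots,1)$. Selecting $A_n=a$ reveals a state $j$ with probability $P_{\theta_a}^{d_a}(j|i_a)$, given the past. Then $(d_a,i_a)$ becomes $(1,j)$, and all other delays grow by one. We write $Q_\bt(s'|s,a)$ for these transition probabilities, and $\F_n$ for the history up to and including $S_n$, but not $A_n$.

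Fix $R\ge K$. The \emph{$R$-max-delay constraint} says that an arm with delay $R$ must be selected. Call an arm \emph{valid} if no other arm has delay $R$. Delays are distinct, so a valid arm always exists. Let $\DR$ be the set of delay vectors reachable from $(K,\dots,1)$ by valid selections, and define
\begin{gather*}
\SR=\DR\times\mathcal S^K,\qquad \V=\{z=(s,a):\ s\in\SR,\ a\text{ valid in }s\},\\
\T=\{(z,s')\in\V\times\SR:\ Q_\bt(s'|z)>0\}.
\end{gather*}
The set $\T$ does not depend on $\bt$. Let $\unif$ be the rule that selects a valid arm uniformly at random.

\begin{lemma}\label{lem:irred}
For every $\bt$, the chain $(S_n)$ under $\unif$ is irreducible on $\SR$. Hence the chain $(S_n,A_n)$ is irreducible on $\V$.
\end{lemma}

\subsection{\sc Visit Counts and Flow Conservation}

A \emph{kernel} is a family $Q=(Q(\cdot|z))_{z\in\V}$ of distributions on $\SR$ that vanishes outside $\T$. For $x\in\mathbb R_+^{\V}$, put
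\[
(x\otimes Q)(z,s')=x(z)\,Q(s'|z),\qquad
\Delta(x,Q)=\sum_{s\in\SR}\Big|\sum_ax(s,a)-\sum_{z\in\V}x(z)\,Q(s|z)\Big|.
\]
Thus $\Delta(x,Q)=0$ says that outflow equals inflow at every state.

Let $N_n(z)$ be the number of times $t<n$ with $(S_t,A_t)=z$, and let $Y_n(z,s')$ be the number of these with $S_{t+1}=s'$. Under any policy, each coordinate of $Y_n-N_n\otimes Q_\bt$ is a martingale with increments in $[-1,1]$. Its second moment is at most $n$, so
\begin{equation}\label{eq:mart}
\EE\|Y_n-N_n\otimes Q_\bt\|\le|\T|\sqrt n.
\end{equation}

\subsection{\sc The Objective}

Let $\Pi_R(\delta)$ be the set of policies that select only valid arms and satisfy $\PP(\tau<\infty)=1$ and $\PP(\widehat a\ne a^\star(\bt))\le\delta$ for every $\bt\in\Lambda$. We seek the growth rate of $\inf_{\Pi_R(\delta)}\EE[\tau]$ as $\delta\downarrow0$.

\section{\sc Lower Bound}\label{sec:lower}

Let $\Sigma_R(\bt)$ be the set of distributions $\nu$ on $\V$ with $\Delta(\nu,Q_\bt)=0$. Define
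\begin{equation}\label{eq:T}
\psi(\nu,\bt)=\inf_{\bl\in\Alt(\bt)}\sum_{z\in\V}\nu(z)\,\KL\big(Q_\bt(\cdot|z)\,\|\,Q_\bl(\cdot|z)\big),
\qquad
\Ts=\sup_{\nu\in\Sigma_R(\bt)}\psi(\nu,\bt).
\end{equation}
This is the constant of \cite{ktmt}. Their sums also run over unreachable delay vectors, which does not change its value (Appendix~\ref{app:compare}).

\begin{proposition}\label{prop:lower}
For every $\bt\in\Lambda$,
\[
\liminf_{\delta\downarrow0}\ \inf_{\Pi_R(\delta)}\frac{\EE[\tau]}{\log(1/\delta)}\ge\frac1{\Ts}.
\]
\end{proposition}

\begin{lemma}\label{lem:positive}
For every $\bt\in\Lambda$, we have $0<\Ts<\infty$.
\end{lemma}

\section{\sc Achievability: A Policy Based on Quotas}\label{sec:policy}

\subsection{\sc Test Statistic}

One function serves both to choose targets and to stop. Any $y\in\mathbb R_+^{\T}$ can be written as $x\otimes Q$, where $x(z)=\sum_{s'}y(z,s')$ and $Q$ is a kernel. Put
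\begin{gather*}
D_\bl(y)=\sum_{z\in\V}x(z)\,\KL\big(Q(\cdot|z)\,\|\,Q_\bl(\cdot|z)\big),\\
Z_b(y)=\inf_{\bl\in\Lambda:\ a^\star(\bl)\ne b}D_\bl(y),\qquad Z(y)=\max_{1\le b\le K}Z_b(y).
\end{gather*}
The number $Z_b(Y_n)$ measures the evidence that arm $b$ is best. For the analysis only, we also define
\[
\Phi_\bt(y)=Z_{a^\star(\bt)}(y)-D_\bt(y).
\]

\begin{lemma}\label{lem:stat}
Let $\bt\in\Lambda$.
\begin{enumerate}[label=(\roman*),nosep]
\item $Z$ and $\Phi_\bt$ are continuous and positively homogeneous on $\mathbb R_+^{\T}$.
\item $Z\ge\Phi_\bt$, and $\Phi_\bt(y+y')\ge\Phi_\bt(y)+\Phi_\bt(y')$ for all $y,y'$.
\item $Z(\nu\otimes Q_\bt)=\Phi_\bt(\nu\otimes Q_\bt)=\psi(\nu,\bt)$ for every distribution $\nu$ on $\V$.
\end{enumerate}
\end{lemma}

\subsection{\sc Arms Selection Rule}

For a distribution $\nu$ on $\V$ and an integer $m\ge1$, the rule $\textsc{Quota}(\nu,m)$ runs for $m$ steps as follows.
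\begin{quote}
Give each pair $z\in\V$ exactly $q(z)=\lfloor m\nu(z)\rfloor+1$ tickets. If the current state $s$ has an unspent ticket $(s,a)$, spend one with the smallest $a$ and select arm $a$. Otherwise take a \emph{free step}: select an arm by $\unif$.
\end{quote}

Our policy, \textsc{Rstl-Quota}, runs in epochs $k=1,2,\dots$. Epoch $k$ has three parts.
\begin{enumerate}[leftmargin=*]
\item \textbf{Estimate.} Follow $\unif$ for $k$ steps, and let $\widehat Q_k$ be the empirical kernel of these steps. For an unvisited pair, use the uniform distribution on its possible successors.
\item \textbf{Choose a target.} Among the distributions $\nu$ on $\V$ with $\Delta(\nu,\widehat Q_k)\le k^{-1/4}$, let $\nu_k$ be any maximizer of $Z(\nu\otimes\widehat Q_k)$.
\item \textbf{Collect.} Run $\textsc{Quota}(\nu_k,k^2)$.
\end{enumerate}
The feasible set in part~2 is compact, and it contains any stationary state-action distribution of $\unif$ under $\widehat Q_k$. So a maximizer exists. Epoch $k$ has length $m_k=k(k+1)$ and ends at time $n_k=k(k+1)(k+2)/3$.

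\subsection{\sc Stopping Rule and Recommendation Rule}

The policy stops at
\begin{equation}\label{eq:stop}
\tau_\delta=\inf\{n\ge1:\ Z(Y_n)\ge\log(1/\delta)+\zeta(n)\},\qquad \zeta(n)=(|\T|+2)\log(n+1),
\end{equation}
and recommends an arm $\widehat a$ that maximizes $Z_b(Y_{\tau_\delta})$ over $b$. Arm selection depends on neither $\bt$ nor $\delta$. In the analysis we let it run forever, so all the times $\tau_\delta$ are defined on one trajectory.

\section{\sc Theoretical Guarantees}\label{sec:results}

\subsection{\sc Key Lemmas on the Arms Selection Rule}

The first lemma says that the quota rule realizes its target, up to random fluctuations and the failure of the target to conserve flow.

\begin{lemma}\label{lem:quota}
For every $\bt$ there is a constant $C<\infty$ such that, for every starting state, every distribution $\nu$ on $\V$ and every $m\ge1$, the transition counts of {\normalfont\textsc{Quota}}$(\nu,m)$ satisfy
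\[
\EE\|Y_m-m\,\nu\otimes Q_\bt\|\le C\big(\sqrt m+m\,\Delta(\nu,Q_\bt)\big).
\]
\end{lemma}

The idea is to look at the set $B$ of states that still hold tickets at the end, and to measure distance to $B$ by the mean hitting time under $\unif$. Every free step is taken outside $B$, so it has drift one towards $B$. The issued tickets have total drift nearly zero, by flow conservation. The unspent tickets lie in $B$, where the drift can only point away. So the spent tickets cannot offset the free steps. Since the distance is bounded, free steps must be rare.

The second lemma says that a long epoch yields evidence at nearly the optimal rate. Let $W_k=Y_{n_k}-Y_{n_{k-1}}$ be the transition counts of epoch $k$.

\begin{lemma}\label{lem:epoch}
For every $\bt\in\Lambda$ there is a deterministic sequence $\varepsilon_k\to0$ such that
\[
\EE[\Phi_\bt(W_k)\mid\F_{n_{k-1}}]\ge(\Ts-\varepsilon_k)\,m_k\qquad\text{almost surely, for all }k.
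\]
\end{lemma}

\subsection{\sc Key Results on the Performance of Rstl-Quota}

\begin{proposition}\label{prop:error}
For all $\bt\in\Lambda$ and $\delta\in(0,1)$, we have $\PP(\tau_\delta<\infty,\ \widehat a\ne a^\star(\bt))\le\delta$.
\end{proposition}

\begin{proposition}\label{prop:upper}
Let $\bt\in\Lambda$. Then $\EE[\tau_\delta]<\infty$ for every $\delta\in(0,1)$, and
\[
\limsup_{\delta\downarrow0}\frac{\tau_\delta}{\log(1/\delta)}\le\frac1{\Ts}\quad\text{almost surely},
\qquad
\limsup_{\delta\downarrow0}\frac{\EE[\tau_\delta]}{\log(1/\delta)}\le\frac1{\Ts}.
\]
\end{proposition}

Propositions~\ref{prop:lower}, \ref{prop:error} and~\ref{prop:upper} together give the main theorem.

\begin{theorem}\label{thm:main}
Let $R\ge K\ge2$. The policy {\normalfont\textsc{Rstl-Quota}} belongs to $\Pi_R(\delta)$ for every $\delta\in(0,1)$, and for every $\bt\in\Lambda$,
\[
\lim_{\delta\downarrow0}\ \inf_{\Pi_R(\delta)}\frac{\EE[\tau]}{\log(1/\delta)}
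=\lim_{\delta\downarrow0}\frac{\EE[\tau_\delta]}{\log(1/\delta)}
=\frac1{\Ts}.
\]
\end{theorem}

The upper bounds stated in \cite{ktmt} have $\eta\,\psi(\nu^{\mathrm{unif}},\bt)+(1-\eta)\Ts$ in place of $\Ts$, where $\eta\in(0,1)$ is a parameter of the policy and $\nu^{\mathrm{unif}}\in\Sigma_R(\bt)$ is the stationary distribution under $\unif$. That quantity is at most $\Ts$, so \textsc{Rstl-Quota} meets those bounds for every $\eta$ at once.

\section{\sc Concluding Remarks and Future Directions}\label{sec:conclusion}

The proof applies unchanged to any family of ergodic TPMs with common zero entries. In particular, the function that defines the means may differ from the one that generates the exponential family, a case set aside in \cite[Remark~1]{ktmt}. Lemma~\ref{lem:quota} holds, with the same proof, in every finite communicating MDP.

\medskip\noindent
\textbf{Future directions.} We have not tried to control lower-order terms or the cost of evaluating $Z$, and we do not treat the computationally cheaper, suboptimal variant in \cite[Section~7]{ktmt}. We also do not address the question, raised in \cite{ktmt}, of whether $\lim_{R\to\infty}\Ts$ governs the problem with unbounded delays.

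\appendix

\section{Proof of Lemma~\ref{lem:irred}}\label{app:irred}

We first show that valid selections lead from any $\bd\in\DR$ back to $(K,\dots,1)$. If $R=K$, round robin is forced and this is clear. Let $R>K$. The arm with the largest delay is always valid, and selecting by this rule $K$ times turns $\bd$ into a permutation of $(K,\dots,1)$. View such a permutation as a queue $(b_1,\dots,b_K)$, oldest first. Selecting $b_1$ rotates the queue. Selecting $b_2,b_1,b_3,\dots,b_K$ swaps its first two entries, and is valid because no delay exceeds $K+1$. These two moves generate all permutations.

Now take $(\bd,\bi),(\bd',\bi')\in\SR$. Go from $\bd$ to $(K,\dots,1)$, play any number of full rounds of round robin, and go on to $\bd'$. This fixed sequence, of length $n$ say, has positive probability under $\unif$, whose choices ignore the observed states. Given the sequence, the last observed states equal $\bi'$ with probability
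\[
\prod_{a=1}^KP_{\theta_a}^{\,n+d_a-d_a'}(i_a'|i_a).
\]
By ergodicity, this is positive when $n$ is large. \qed

\section{Proof of Proposition~\ref{prop:lower}}

Take $\delta<1/2$ and a policy in $\Pi_R(\delta)$ with $\EE[\tau]<\infty$. Put $x=\EE[N_\tau]$, so that $\|x\|=\EE[\tau]$. The decision to continue at time $t$ and the arm $A_t$ are fixed before $S_{t+1}$ is drawn. Summing over $t$ therefore gives $\EE[Y_\tau]=x\otimes Q_\bt$. The departures from a state $s$ and the arrivals at $s$ differ in number by $\mathbf 1\{S_0=s\}-\mathbf 1\{S_\tau=s\}$. Taking expectations,
\begin{equation}\label{eq:flow}
\Delta(x,Q_\bt)\le2.
\end{equation}

Fix $\bl\in\Alt(\bt)$, and consider the record of all selections, all observations and the recommendation. In its likelihood ratio between $\bt$ and $\bl$, the factors due to the policy cancel. The first $K$ observations contribute a finite divergence $c_\bl$ that depends on neither the policy nor $\delta$. Each later transition $(z,s')$ adds $\log(Q_\bt(s'|z)/Q_\bl(s'|z))$ to the log-likelihood ratio. The event $\{\widehat a=a^\star(\bt)\}$ has probability at least $1-\delta$ under $\bt$ and at most $\delta$ under $\bl$. So the data-processing inequality gives
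\begin{equation}\label{eq:dp}
c_\bl+\sum_zx(z)\,\KL\big(Q_\bt(\cdot|z)\,\|\,Q_\bl(\cdot|z)\big)\ge(1-2\delta)\log\frac{1-\delta}{\delta}.
\end{equation}

Let $L$ be the limit inferior in the proposition; we may assume $L<\infty$. Choose $\delta_j\downarrow0$ and policies along which it is attained, with corresponding vectors $x_j$. Along a subsequence, $x_j/\log(1/\delta_j)$ converges to some $\bar x\ge0$ with $\|\bar x\|=L$. Divide \eqref{eq:flow} and \eqref{eq:dp} by $\log(1/\delta_j)$ and pass to the limit for each fixed $\bl$. This gives $\Delta(\bar x,Q_\bt)=0$ and
\[
\sum_z\bar x(z)\,\KL\big(Q_\bt(\cdot|z)\,\|\,Q_\bl(\cdot|z)\big)\ge1\qquad\text{for all }\bl\in\Alt(\bt).
\]
Hence $L>0$, $\bar x/L\in\Sigma_R(\bt)$, and $\Ts\ge\psi(\bar x/L,\bt)\ge1/L$. \qed

\section{Proof of Lemma~\ref{lem:positive}}

Finiteness holds because $\Alt(\bt)$ is nonempty and all the kernels $Q_\bl$ have the same support.

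By Lemma~\ref{lem:irred}, the stationary distribution $\nu^{\mathrm{unif}}\in\Sigma_R(\bt)$ of $\unif$ is positive on all of $\V$. Suppose that $\psi(\nu^{\mathrm{unif}},\bt)=0$. By Pinsker's inequality, $Q_{\bl^j}\to Q_\bt$ for some sequence $\bl^j\in\Alt(\bt)$. Round robin selects each arm at delay $K$, so $P^K_{\lambda^j_a}\to P^K_{\theta_a}$ for every $a$. Any limit point of $\mu_{\lambda_a^j}$ is then stationary for the irreducible matrix $P_{\theta_a}^K$, and so equals $\mu_{\theta_a}$. Thus all the means converge, and $a^\star(\bl^j)=a^\star(\bt)$ for large $j$. This is a contradiction. \qed

\section{Proof of Lemma~\ref{lem:stat}}

For $(z,s')\in\T$, put $\ell_\bl(z,s')=-\log Q_\bl(s'|z)\in[0,\infty)$. Expanding the divergences gives
\begin{equation}\label{eq:split}
D_\bl(y)=\langle y,\ell_\bl\rangle+\sum_{e\in\T}y(e)\log y(e)-\sum_{z\in\V}x(z)\log x(z).
\end{equation}
The two sums are continuous in $y$ and do not involve $\bl$.

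(i) Homogeneity is clear from the definitions. For continuity, it suffices by \eqref{eq:split} to treat $G(y)=\inf_\bl\langle y,\ell_\bl\rangle$, where $\bl$ ranges over any nonempty set. As an infimum of continuous functions, $G$ is upper semicontinuous. Given $y$ and $\epsilon\in(0,1)$, every $y'\ge0$ close enough to $y$ satisfies $y'\ge(1-\epsilon)y$ coordinatewise. Since $\ell_\bl\ge0$, this gives $G(y')\ge(1-\epsilon)G(y)$. So $G$ is also lower semicontinuous.

(ii) The first claim holds because $D_\bt\ge0$. By \eqref{eq:split},
\[
\Phi_\bt(y)=\inf_{\bl\in\Alt(\bt)}\langle y,\ell_\bl-\ell_\bt\rangle,
\]
and an infimum of linear functions is superadditive.

(iii) At $y=\nu\otimes Q_\bt$ we have $D_\bt(y)=0$ and $Z_{a^\star(\bt)}(y)=\psi(\nu,\bt)\ge0$. For $b\ne a^\star(\bt)$, the choice $\bl=\bt$ gives $Z_b(y)=0$. \qed

\section{Proof of Lemma~\ref{lem:quota}}

Write $\Delta=\Delta(\nu,Q_\bt)$. For nonempty $B\subseteq\SR$, let $h_B(s)$ be the mean time to reach $B$ from $s$ under $\unif$, with $h_B=0$ on $B$. By Lemma~\ref{lem:irred}, $H=\max_{B,s}h_B(s)$ is finite. Define the drift towards $B$ by
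\[
g_B(s,a)=h_B(s)-\sum_{s'}Q_\bt(s'|s,a)\,h_B(s')\in[-H,H].
\]
It has three properties.
\begin{enumerate}[label=(\alph*),nosep]
\item If $s\notin B$, the average of $g_B(s,a)$ over the valid arms $a$ is $1$, by conditioning on the first step.
\item If $s\in B$, then $g_B(s,a)\le0$.
\item $\sum_z\nu(z)g_B(z)=\sum_sh_B(s)\big[\sum_a\nu(s,a)-\sum_z\nu(z)Q_\bt(s|z)\big]\ge-H\Delta$.
\end{enumerate}

\medskip
Run $\textsc{Quota}(\nu,m)$. For each \emph{fixed} $B$, let
\[
\Gamma_B=\sum_{t<m}\big(h_B(S_t)-\EE[h_B(S_{t+1})\mid\F_t]\big).
\]
This equals $h_B(S_0)-h_B(S_m)$ plus a sum of $m$ martingale differences bounded by $H$. Hence
\begin{equation}\label{eq:gamma}
\EE|\Gamma_B|\le H(1+\sqrt m).
\end{equation}
The history $\F_t$ determines whether step $t$ is free and, if not, which ticket it spends. A step that spends a ticket $z$ contributes $g_B(z)$ to $\Gamma_B$. By (a), a free step taken outside $B$ contributes $1$.

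Let $I$ be the number of free steps, and let $u(z)\le q(z)$ be the number of tickets of $z$ that are spent. More than $m$ tickets were issued, so the set $B^\ast$ of states holding a ticket at the end is nonempty. We argue pathwise on the event $\{B^\ast=B\}$. States in $B$ never ran out of tickets, so every free step was taken outside $B$. Also $u=q$ at states outside $B$, while (b) applies at states in $B$. Therefore
\[
\Gamma_B=I+\sum_zu(z)g_B(z)\ \ge\ I+\sum_zq(z)g_B(z)\ \ge\ I-mH\Delta-H|\V|,
\]
where the last step uses (c) and $|q(z)-m\nu(z)|\le1$. So on every path,
\[
I\le\sum_B|\Gamma_B|+mH\Delta+H|\V|,
\]
and \eqref{eq:gamma} gives $\EE[I]\le2^{|\SR|}H(1+\sqrt m)+mH\Delta+H|\V|$.

The vectors $N_m$ and $m\nu$ have the same total mass, and $u(z)\le m\nu(z)+1$. Hence
\[
\|N_m\otimes Q_\bt-m\,\nu\otimes Q_\bt\|=\|N_m-m\nu\|=2\sum_z\big(N_m(z)-m\nu(z)\big)^+\le2(I+|\V|).
\]
Take expectations and add \eqref{eq:mart}. \qed

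\section{Proof of Lemma~\ref{lem:epoch}}

Condition on $\F_{n_{k-1}}$. All the $o(\cdot)$ and $O(\cdot)$ bounds below are deterministic, and they are uniform over the finitely many states in which the epoch can start. By Lemma~\ref{lem:stat}(i), $Z$ and $\Phi_\bt$ are bounded and uniformly continuous on the set of distributions on $\T$.

\medskip\noindent
\textbf{The estimate.} Let $N$ and $Y$ be the counts of the $k$ uniform steps. By Lemma~\ref{lem:irred} and the law of large numbers for finite irreducible chains, there is $c>0$ such that $\min_zN(z)\ge ck$ with probability $1-o(1)$. In that case,
\[
\|\widehat Q_k-Q_\bt\|\le\frac{\|Y-N\otimes Q_\bt\|}{ck}.
\]
By \eqref{eq:mart} and Markov's inequality, the event $\mathcal E=\{\|\widehat Q_k-Q_\bt\|\le k^{-1/4}\}$ has probability $1-o(1)$.

\medskip\noindent
\textbf{The target.} On $\mathcal E$, for every distribution $\nu$, replacing $Q=Q_\bt$ by $Q=\widehat Q_k$ changes both $\nu\otimes Q$ and $\Delta(\nu,Q)$ by at most $k^{-1/4}$. Hence $\Delta(\nu_k,Q_\bt)\le2k^{-1/4}$, and every $\nu\in\Sigma_R(\bt)$ is feasible when $\nu_k$ is chosen. For every such $\nu$, uniformly,
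\[
Z(\nu_k\otimes Q_\bt)\ge Z(\nu_k\otimes\widehat Q_k)-o(1)\ge Z(\nu\otimes\widehat Q_k)-o(1)\ge Z(\nu\otimes Q_\bt)-o(1).
\]
Taking the supremum over $\nu$ and using Lemma~\ref{lem:stat}(iii), we get
\begin{equation}\label{eq:target}
\Phi_\bt(\nu_k\otimes Q_\bt)\ge\Ts-o(1)\qquad\text{on }\mathcal E.
\end{equation}

\medskip\noindent
\textbf{The counts.} Condition further on the uniform steps and on $\nu_k$, and suppose that $\mathcal E$ holds. By Lemma~\ref{lem:quota}, the expectation of $\|W_k-m_k\,\nu_k\otimes Q_\bt\|$ is at most $2k+C(k+2k^{7/4})$, where $2k$ accounts for the uniform steps. By Markov's inequality, $W_k/m_k$ is within $k^{-1/8}$ of $\nu_k\otimes Q_\bt$ with probability $1-O(k^{-1/8})$.

Together with \eqref{eq:target}, this shows that $\Phi_\bt(W_k/m_k)\ge\Ts-o(1)$ with probability $1-o(1)$. Boundedness gives the same lower bound in expectation, and homogeneity finishes the proof. \qed

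\section{Proof of Proposition~\ref{prop:error}}

Condition on $S_0$. Fix $n\ge1$ and a possible value $y=x\otimes Q$ of $Y_n$. Run the same arms selection rule on the MDP with kernel $Q$. Every path of length $n$ with counts $y$ is exactly $e^{-D_\bt(y)}$ times as likely under $Q_\bt$ as under $Q$. Summing over these paths gives
\[
\PP(Y_n=y)\le e^{-D_\bt(y)}.
\]
If the policy stops at time $n$ with $\widehat a\ne a^\star(\bt)$, then
\[
D_\bt(Y_n)\ge Z_{\widehat a}(Y_n)=Z(Y_n)\ge\log(1/\delta)+\zeta(n).
\]
Since $Y_n$ takes at most $(n+1)^{|\T|}$ values, the error probability is at most
\[
\sum_{n\ge1}(n+1)^{|\T|}\,\delta\,e^{-\zeta(n)}=\delta\sum_{n\ge1}(n+1)^{-2},
\]
which is less than $\delta$. \qed

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

We use the Azuma--Hoeffding inequality: if $\xi_j$ are martingale differences with $|\xi_j|\le c_j$, then $\mathbb P(\sum_{j\le k}\xi_j\le-r)\le\exp(-r^2/(2\sum_{j\le k}c_j^2))$ for all $r>0$.

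By Lemma~\ref{lem:positive}, we may fix $0<T<\Ts$. Put $\epsilon=(\Ts-T)/2$, and let $\beta$ be the maximum of $|\Phi_\bt|$ over distributions on $\T$. The martingale differences
\[
\xi_j=\Phi_\bt(W_j)-\EE[\Phi_\bt(W_j)\mid\F_{n_{j-1}}]
\]
satisfy $|\xi_j|\le2\beta m_j$. By Lemmas~\ref{lem:stat}(ii) and~\ref{lem:epoch}, for all $k$ beyond a deterministic index,
\[
Z(Y_{n_k})\ge\sum_{j\le k}\Phi_\bt(W_j)\ge\sum_{j\le k}(\Ts-\varepsilon_j)m_j+\sum_{j\le k}\xi_j\ge(T+\epsilon)n_k+\zeta(n_k)+\sum_{j\le k}\xi_j.
\]
Call $k$ \emph{bad} if $Z(Y_{n_k})<Tn_k+\zeta(n_k)$. We have $\sum_{j\le k}m_j^2\le m_kn_k$ and $n_k/m_k\ge k/3$. So for large $k$,
\[
\PP(k\text{ is bad})\le\PP\Big(\sum_{j\le k}\xi_j\le-\epsilon n_k\Big)\le\exp\Big(-\frac{\epsilon^2k}{24\beta^2}\Big).
\]
Let $\kappa$ be the supremum of the bad indices, or $0$ if there are none, and put $U=n_{\kappa+1}$. Then $U$ does not depend on $\delta$, and
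\[
\EE[U]\le n_1+\sum_{k\ge1}n_{k+1}\,\PP(k\text{ is bad})<\infty.
\]

Let $n(\delta)$ be the first $n_k$ with $Tn_k\ge\log(1/\delta)$. Since $n_{k+1}/n_k\to1$, we have $n(\delta)/\log(1/\delta)\to1/T$. The stopping condition in \eqref{eq:stop} holds at time $\max\{U,n(\delta)\}$, so
\[
\tau_\delta\le U+n(\delta)\qquad\text{for all }\delta\in(0,1).
\]
This gives $\EE[\tau_\delta]<\infty$, and it gives both asymptotic bounds with $1/T$ on the right. Let $T\uparrow\Ts$ along a sequence. \qed

\section{Comparison with the Original Formulation and Policy}\label{app:compare}

\subsection{The Index Set}

In \cite{ktmt}, $\nu$ is indexed by all $\bd\in\{1,\dots,R\}^K$ with exactly one entry equal to $1$. This gives the same value of $\Ts$. Any $\nu$ satisfying their flow and delay constraints is the stationary law of a chain whose delays never exceed $R$. In that chain every arm is selected within any $R$ steps, so $\nu$ charges only vectors with distinct entries.

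If $R>K$, every such vector lies in $\DR$. Indeed, let $d_{b_1}>\dots>d_{b_K}=1$, and start from the queue $(b_1,\dots,b_K)$ of Appendix~\ref{app:irred}. Select $b_1$ once. Then, for $j=2,\dots,K$, select $b_j$ exactly $d_{b_{j-1}}-d_{b_j}$ times. This ends at $\bd$. It is valid because, for $j\ge2$, arm $b_j$ is first selected at delay $K-j+2+d_{b_1}-d_{b_{j-1}}\le d_{b_1}\le R$.

If $R=K$, the extra vectors describe round robin in other orders. Every stationary $\nu$ then gives mass $\mu_{\theta_a}(i)/K$ to selecting arm $a$ with delay $K$ and last observed state $i$. The objective in \eqref{eq:T} depends only on these masses.

\subsection{Why the Arms Selection Rule Was Changed}

At each step, \textsc{Rstl-Dtrack} estimates $\bt$ from the sample means and picks an arbitrary maximizer in \eqref{eq:T} for the estimate. It mixes this maximizer with $\nu^{\mathrm{unif}}$, giving the latter weight $\eta$. It then draws the next arm from the resulting conditional distribution, apart from a vanishing probability of using $\unif$.

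\medskip\noindent
\textbf{The maximizer cannot be arbitrary.} Take $K=2$, $R=3$, $\mathcal S=\{0,1\}$, $f(i)=i$, $\Theta=\mathbb R$, and all entries of $P$ equal to $1/2$. The arms are then i.i.d.\ Bernoulli, so the sample means are consistent. For means $p_1\ne p_2$, the function $\psi$ depends only on the share $w$ of arm~1. It equals
\[
J(w)=h\big(wp_1+(1-w)p_2\big)-wh(p_1)-(1-w)h(p_2),
\]
where $h$ is the binary entropy. This is strictly concave, so its maximizer is unique and continuous in $(p_1,p_2)$. Let the true means be $(3/4,1/4)$, for which the maximizer is $1/2$.

Consider the rule that repeats arm $a$ with probability $r_a$ whenever this is valid. Its stationary law has $w=(1+r_1)/(2+r_1+r_2)$. For all estimates near the truth, there is therefore a maximizer of this form with $r_1=3/4$, and another with $r_2=1/4$. Pick the first after each selection of arm~1, and the second after each selection of arm~2.

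The repeat probabilities actually used then converge to $3/4+O(\eta)$ and $1/4+O(\eta)$. By the strong law for bounded martingale differences, the share of arm~1 converges almost surely to a constant $w_\eta=7/12+O(\eta)$, and $\|Y_n-N_n\otimes Q_\bt\|/n\to0$. Lemma~\ref{lem:stat} now gives $Z(Y_n)/n\to J(w_\eta)$. The policy cannot stop before $Z(Y_n)\ge\log(1/\delta)$. By Fatou's lemma, its stopping time satisfies
\[
\liminf_{\eta\downarrow0}\ \liminf_{\delta\downarrow0}\frac{\EE[\tau]}{\log(1/\delta)}\ge\frac1{J(7/12)}>\frac1{J(1/2)}=\frac1{\Ts}.
\]

\medskip\noindent
\textbf{Sample means can be biased.} We estimate the kernel because sample means need not be consistent when selections depend on observed states. Keep $K$, $R$, $\mathcal S$ and $f$ as above, and let arm~1 change state with probability $1/4$ at each step. Its mean is $1/2$. Alternate between the arms, but select arm~1 once more whenever the first observation of a visit to it is $1$.

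These first observations form a Markov chain. It moves from $0$ to $1$ with probability $3/8$ and from $1$ to $0$ with probability $7/16$, so its long-run fraction of ones is $6/13$. The sample mean of arm~1 therefore converges to
\[
\frac{(6/13)(1+3/4)}{1+6/13}=\frac{21}{38}\ne\frac12.
\]
This second example concerns the estimator alone. We make no claim about whether some particular choice of maximizers makes \textsc{Rstl-Dtrack} optimal.

\end{document}
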